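\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,array,enumitem}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\prox}{prox}

\title[A Short Proof for the Look-Ahead Linesearch]{A Short Convergence Proof for the
Look-Ahead Linesearch in Accelerated Composite Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Rahimi Baghbadorani, Grammatico, and Mohajerin Esfahani proposed a linesearch that
evaluates the smooth part of a composite objective one and two steps ahead. They showed
that its stepsizes are at least $1/(3L)$ and that the resulting accelerated method has
rate $\mathcal O(k^{-2})$. We give a short, self-contained proof. The quantity tested by
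the linesearch is a chord slope of a scalar convex function. An upper bound on this slope
gives the stepsize estimate, and a lower bound gives the three-point inequality. One use
of that inequality per iteration then gives the rate. We also determine at which iterates
the rate holds: always at the proximal iterates, and at the extrapolated iterates for
smooth problems but not for general composite ones.
\end{abstract}

\maketitle

\section{Introduction}

A first-order method needs a stepsize, and a linesearch supplies one when the smoothness
constant of the objective is unknown. This note simplifies the analysis of the linesearch
of Rahimi Baghbadorani, Grammatico, and Mohajerin Esfahani~\cite{RGM}, whose main result
is the accelerated convergence theorem \cite[Theorem~3.1]{RGM}.

The problem is
\begin{equation}\label{problem}
  \min_{x\in\mathcal X}\; F(x):=f(x)+h(x),
\end{equation}
where $f$ is convex with an $L$-Lipschitz gradient and $h$ is convex. At a point $x$, a
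trial stepsize $\lambda>0$ determines the point and the displacement
\begin{equation}\label{trial}
  x^+:=\prox_{\lambda h}\bigl(x-\lambda\nabla f(x)\bigr),\qquad s:=x^+-x .
\end{equation}
We recall two rules for accepting $\lambda$ and the shortest analyses of momentum known
to us.

\smallskip
\textbf{(i) Classical backtracking \cite{BT}:} FISTA, the composite version of Nesterov's
method~\cite{Nes}, accepts $\lambda$ when
\begin{equation}\label{classical}
  f(x+s)-f(x)\le\langle\nabla f(x),s\rangle+\frac{\|s\|^2}{2\lambda}.
\end{equation}
This test yields the standard three-point inequality \cite[Theorem~10.16]{Beck}. A stronger
test on gradient differences, which implies \eqref{classical} by convexity, is used
in~\cite{BCG}.

\smallskip
\textbf{(ii) Look-ahead linesearch \cite{RGM}:} The stepsize $\lambda$ is \emph{accepted
at $x$} when
\begin{equation}\label{test}
  f(x+2s)-f(x+s)\le\langle\nabla f(x),s\rangle+\frac{\|s\|^2}{2\lambda}.
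\end{equation}
This is the rule of \cite{RGM}, written with $s$ in place of the gradient mapping
$G^f_{\lambda h}(x)=-s/\lambda$. The analysis there passes through the gradient at $x^+$.
The stepsize estimate takes three applications of the descent lemma, and a separate lemma
with several parts bounds the increment of $F$. Two instances of that bound are then
weighted, added, and completed to a square.

\smallskip
\textbf{(iii) Comparison-point analysis \cite{Tseng,CD}:} Tseng, and Chambolle and Dossal,
apply the three-point inequality only once per iteration, at a convex combination of the
last iterate and a minimizer. The result is rescaled and expressed through an auxiliary
sequence; see \cite[Appendix~A]{BM} for a recent account. A related short proof for smooth
problems treats each iteration as a gradient step on a rescaled objective
\cite[Section~4.5]{Survey}. These arguments do not treat the test \eqref{test}.

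\smallskip
\textbf{Contributions.} To our knowledge, the only earlier proof of the theorem is the one
in \cite{RGM}. It can be shortened by combining its linesearch analysis with (iii), so we
take that combination as the benchmark. Our proof shortens both of its parts.
\begin{itemize}[leftmargin=7mm]
\item The two arguments about the linesearch become the two halves of one scalar
inequality, \eqref{chord} below. Neither the gradient mapping nor $\nabla f(x^+)$ appears.
This is the main simplification. It also shows that \eqref{test} implies
\eqref{classical}.
\item The momentum analysis becomes a single line, \eqref{contraction} below, with no
auxiliary sequence of points and no rescaled objective. The comparison point is that
of~(iii); only the bookkeeping is different. Such multiplicative recursions are also
familiar from Nesterov's estimate sequences.
\end{itemize}
We derive the three-point inequality ourselves and invoke no result from the cited works.

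One point in the statement needs care. Theorem~3.1 of \cite{RGM} is printed with the
extrapolated iterate $x_k$, whereas its proof bounds $F$ at the proximal iterate $y_k$. We
prove the bound at $y_k$ in general and at $x_k$ when $h=0$, the case of
\cite[Corollary~3.2]{RGM}. We also show that the bound at $x_k$ is false for general $h$.
Table~\ref{summary} collects the results.

\begin{table}[ht]
\centering
\caption{Sub-optimality bounds, with $R=\|x_0-x^*\|$.}\label{summary}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcl}\hline
Algorithm & Problem & Iterate & Bound\\ \hline
non-accelerated (Theorem~\ref{thm:plain}) & composite & $x_k$ & $3LR^2/(2k)$\\
accelerated (Theorem~\ref{thm:main}) & composite & $y_k$ & $6LR^2/k^2$\\
accelerated (Corollary~\ref{cor:smooth}) & smooth & $x_k$ & $54LR^2/(k+1)^2$\\
accelerated (Section~\ref{sec:example}) & composite & $x_k$ & none in terms of $x_0,x^*,L$\\
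\hline
\end{tabular}
\end{table}

Section~\ref{sec:plain} analyzes one step and the non-accelerated method.
Section~\ref{sec:acc} proves the main theorem, using only Lemma~\ref{key}.
Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:conclusion}
concludes.

\smallskip
\textbf{Notation.} The space $\mathcal X$ is Euclidean, and $\prox_h(x)$ is the minimizer
of $h+\frac12\|\cdot-x\|^2$. We use the quadratic growth of strongly convex functions: if
$\psi$ is proper, $\psi-\|\cdot\|^2$ is convex, and $p$ minimizes $\psi$, then
\begin{equation}\label{growth}
  \psi(p)+\|p-z\|^2\le\psi(z)\qquad\text{for all } z .
\end{equation}
To see this, write
$\psi(p)\le\psi((1-\tau)p+\tau z)\le(1-\tau)\psi(p)+\tau\psi(z)-\tau(1-\tau)\|p-z\|^2$,
subtract $(1-\tau)\psi(p)$, divide by $\tau$, and let $\tau\downarrow0$.

\section{Non-Accelerated Method}\label{sec:plain}

\subsection{Preliminaries}

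The following assumption is in force throughout. Unlike \cite[Assumption~2.1]{RGM}, it
does not ask for bounded level sets.

\begin{assumption}[Regularity]\label{assum}
The function $f:\mathcal X\to\mathbb R$ is convex and differentiable, and $\nabla f$ is
$L$-Lipschitz with $L>0$. The function $h:\mathcal X\to\mathbb R\cup\{+\infty\}$ is proper,
closed, and convex. Problem \eqref{problem} has a minimizer $x^*$.
\end{assumption}

\begin{lemma}[One step]\label{key}
Let $x\in\mathcal X$ and $\lambda>0$, and define $x^+$ by \eqref{trial}.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item\label{small} \textbf{Acceptance:} If $\lambda\le 1/(3L)$, then $\lambda$ is accepted
at $x$.
\item\label{three} \textbf{Three-point inequality:} If $\lambda$ is accepted at $x$, then
for all $z\in\mathcal X$,
\[
  2\lambda F(x^+)+\|x^+-z\|^2\le 2\lambda F(z)+\|x-z\|^2 .
\]
\end{enumerate}
\end{lemma}

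Both parts rest on the slope of $f$ between $x+s$ and $x+2s$. Smoothness bounds it from
above, and convexity bounds it from below by the slope between $x$ and $x+s$.

\begin{proof}
The function $r(t):=f(x+ts)-f(x)-t\langle\nabla f(x),s\rangle$ is convex, with $r(0)=0$ and
$r'(t)=\langle\nabla f(x+ts)-\nabla f(x),s\rangle\le Lt\|s\|^2$ for $t\ge0$. Hence
\begin{equation}\label{chord}
  r(1)\;\le\; r(2)-r(1)\;\le\;\tfrac32L\|s\|^2 .
\end{equation}
The test \eqref{test} says that the middle term is at most $\|s\|^2/(2\lambda)$. The right
inequality therefore proves \ref{small}.

For \ref{three}, the left inequality gives $2\lambda r(1)\le\|s\|^2$. By \eqref{trial}, the
point $x^+$ minimizes
\[
  \psi(z):=2\lambda\bigl(f(x)+\langle\nabla f(x),z-x\rangle+h(z)\bigr)+\|x-z\|^2 ,
\]
and $2\lambda F(x^+)=\psi(x^+)+2\lambda r(1)-\|s\|^2\le\psi(x^+)$. Now \eqref{growth} and the
convexity of $f$ give
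\[
  2\lambda F(x^+)+\|x^+-z\|^2\le\psi(z)\le2\lambda F(z)+\|x-z\|^2 .\qedhere
\]
\end{proof}

\subsection{Convergence without momentum}

The lemma gives \cite[Theorem~2.3]{RGM} at once.

\begin{theorem}[Non-accelerated rate]\label{thm:plain}
For $k\ge0$, let
\begin{equation}\label{alg1}\tag{Alg.\,1}
  x_{k+1}=\prox_{\lambda_kh}\bigl(x_k-\lambda_k\nabla f(x_k)\bigr),
\end{equation}
where $\lambda_k$ is the largest stepsize accepted at $x_k$, or any accepted stepsize
$\ge1/(3L)$ if there is no largest one. Then $\lambda_k\ge1/(3L)$, and
$F(x_k)-F(x^*)\le 3L\|x_0-x^*\|^2/(2k)$ for $k\ge1$.
\end{theorem}

\begin{proof}
The stepsize bound is Lemma~\ref{key}\ref{small}. Lemma~\ref{key}\ref{three} at $x=x_j$ with
$z=x_j$ shows that $F(x_j)$ is nonincreasing. With $z=x^*$ it then gives, for $0\le j<k$,
\[
  \tfrac{2}{3L}\bigl(F(x_k)-F(x^*)\bigr)\le2\lambda_j\bigl(F(x_{j+1})-F(x^*)\bigr)
  \le\|x_j-x^*\|^2-\|x_{j+1}-x^*\|^2 .
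\]
Sum over $j$.
\end{proof}

\section{Accelerated Method}\label{sec:acc}

The accelerated method of \cite{RGM} starts from $y_1=x_1=x_0$, $\beta_0=0$, and
$\beta_1=1$. For $k\ge1$ it sets
\begin{equation}\label{alg2}\tag{Alg.\,2}
\begin{cases}
  \lambda_k=\max\{\lambda\in(0,\lambda_{k-1}] : \lambda\text{ is accepted at }x_k\},\\[1mm]
  y_{k+1}=\prox_{\lambda_kh}\bigl(x_k-\lambda_k\nabla f(x_k)\bigr),\\[1mm]
  \beta_{k+1}=\tfrac12\Bigl(1+\sqrt{1+4\beta_k^2}\Bigr),\qquad
  x_{k+1}=y_{k+1}+\dfrac{\beta_k-1}{\beta_{k+1}}\,(y_{k+1}-y_k).
\end{cases}
\end{equation}
In \cite{RGM} the update is also written as $x_{k+1}=x_k+\lambda_kd_k$. Substituting
$\lambda_jG^f_{\lambda_jh}(x_j)=x_j-y_{j+1}$ and $\lambda_{k-1}d_{k-1}=x_k-x_{k-1}$ in the
formula for $d_k$ there gives the form above. The initial value $\lambda_0$ is an input.
Since $\lambda_1\le\lambda_0$, the stepsize bound of \cite{RGM} presupposes
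$\lambda_0\ge1/(3L)$; Remark~\ref{rem:back} covers smaller values.

\begin{theorem}[Accelerated rate]\label{thm:main}
Let $\lambda_0\ge1/(3L)$ and $R:=\|x_0-x^*\|$. For all $k\ge1$, the iterates of
\eqref{alg2} satisfy
\[
  \lambda_k\ge\frac1{3L}\qquad\text{and}\qquad
  F(y_{k+1})-F(x^*)\le\frac{2R^2}{\lambda_k(k+1)^2}\le\frac{6LR^2}{(k+1)^2}.
\]
\end{theorem}

\begin{proof}
The stepsize bound follows by induction from Lemma~\ref{key}\ref{small}. The method is
invariant under translations and under adding a constant to $f$, so assume $x^*=0$ and
$F(0)=0$. Then $F\ge0$, and $F(ty)\le tF(y)$ for $0<t<1$ by convexity.

Put $t_k:=1-1/\beta_k=\beta_{k-1}^2/\beta_k^2$, the equality being the recursion for
$\beta_k$. For $k\ge2$, the momentum update reads
\begin{equation}\label{momentum}
  \beta_k(x_k-t_ky_k)=y_k+(\beta_{k-1}-1)(y_k-y_{k-1})=\beta_{k-1}(y_k-t_{k-1}y_{k-1}).
\end{equation}
Apply Lemma~\ref{key}\ref{three} at $x=x_k$ with $z=t_ky_k$. For $k\ge2$, using
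$\lambda_k\le\lambda_{k-1}$ and \eqref{momentum},
\begin{equation}\label{contraction}
  E_k:=2\lambda_kF(y_{k+1})+\|y_{k+1}-t_ky_k\|^2
  \le2\lambda_kF(t_ky_k)+\|x_k-t_ky_k\|^2\le t_kE_{k-1}.
\end{equation}
For $k=1$ we have $t_1=0$, and the first inequality says $E_1\le R^2$. Hence
\begin{equation}\label{energy}
  2\lambda_kF(y_{k+1})\le E_k\le t_2\cdots t_k\,R^2=R^2/\beta_k^2 .
\end{equation}
Finally, $\beta_1=1$ and $\beta_{k+1}\ge\beta_k+\frac12$ give $\beta_k\ge(k+1)/2$.
\end{proof}

This completes the proof of the main theorem. In the smooth case the same estimates also
control the extrapolated iterates. For the constant stepsize $1/L$, a bound of this kind
is due to Kim and Fessler~\cite{KF}.

\begin{corollary}[Smooth minimization]\label{cor:smooth}
In Theorem~\ref{thm:main}, suppose $h=0$. Then $F(x_k)-F(x^*)\le54LR^2/(k+1)^2$ for all
$k\ge1$.
\end{corollary}

\begin{proof}
Keep the normalization above. By \eqref{energy} and \eqref{momentum}, both $y_{k+1}$ and
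$x_k$ lie within $R/\beta_k$ of $t_ky_k$; for $x_1$ this is the definition of $R$. Since
$\nabla f(x_k)=(x_k-y_{k+1})/\lambda_k$, convexity gives
\[
  f(x_k)\le f(y_{k+1})+\frac{\|x_k-y_{k+1}\|^2}{\lambda_k}
  \le\Bigl(\frac12+4\Bigr)\frac{R^2}{\lambda_k\beta_k^2}\le\frac{54LR^2}{(k+1)^2}.\qedhere
\]
\end{proof}

\begin{remark}[Exact and approximate search]\label{rem:back}
The maximum in \eqref{alg2} is attained. If $p$ and $p'$ are the points \eqref{trial} for
$\lambda$ and $\lambda'$, monotonicity of $\partial h$ gives
$\|p-p'\|\le|1-\lambda'/\lambda|\,\|x-p\|$. Thus $x^+$ is continuous in $\lambda$, so the
accepted set is closed in $(0,\infty)$, and it contains $(0,1/(3L)]$.

Maximality is not needed for \eqref{energy}, which holds for any nonincreasing sequence of
accepted stepsizes. For any $\lambda_0>0$, the exact search has
$\lambda_k\ge\min\{\lambda_0,1/(3L)\}$. Backtracking from $\lambda_{k-1}$ by a factor
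$C\in(0,1)$ has $\lambda_k\ge\min\{\lambda_0,C/(3L)\}$. In both cases the bound
$2R^2/(\lambda_k(k+1)^2)$ remains valid.
\end{remark}

\begin{remark}[Other look-ahead factors]\label{rem:alpha}
For $\alpha\ge0$ with $\alpha\ne1$, replace the left side of \eqref{test} by
$\bigl(f(x+\alpha s)-f(x+s)\bigr)/(\alpha-1)$. The same properties of $r$ give
\[
  r(1)\le\frac{r(\alpha)-r(1)}{\alpha-1}\le\frac{1+\alpha}{2}\,L\|s\|^2 ,
\]
so Lemma~\ref{key} and both theorems hold with $(1+\alpha)L$ in place of $3L$. The choice
$\alpha=0$ is \eqref{classical}, and $\alpha=2$ is \eqref{test}. With this normalization,
the factor $2$ plays no special role; compare \cite[Remark~2.6]{RGM}.
\end{remark}

\section{An Example at the Extrapolated Iterates}\label{sec:example}

Taylor, Hendrickx, and Glineur observed that the extrapolated iterates of FISTA can be
infeasible or have unbounded objective values \cite[Section~4.2]{THG}. The same happens for
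\eqref{alg2}. For every $K\ge3$, we show that $F(x_K)-F(x^*)$ can be arbitrarily large
while $x_0$, $x^*$, $L$, and $\lambda_0$ stay fixed.

Take $\mathcal X=\mathbb R$, $x_0=1$, any $\lambda_0\ge1/3$, and
\[
  f(x)=cx+\tfrac12\max\{x-1,0\}^2,\qquad h(x)=M\max\{-x,0\},\qquad M>c>0 .
\]
Then $L=1$, $x^*=0$, $F(x^*)=0$, and the level sets of $F$ are bounded. To choose $c$, put
$\theta_k:=(\beta_{k-1}-1)/\beta_k\ge0$ for $k\ge2$, and define
\[
  q_1=0,\qquad q_2=\lambda_0,\qquad q_{k+1}=q_k+\theta_k(q_k-q_{k-1})+\lambda_0 .
\]
This sequence is strictly increasing and does not depend on $c$ or $M$. Let $c=1/q_K$.

We claim that $y_k=1-cq_k$ for $k\le K$ and $\lambda_k=\lambda_0$ for $k<K$. Suppose the
claim holds for $y_1,\dots,y_k$ and $\lambda_0,\dots,\lambda_{k-1}$, where $k<K$. Then
$x_k\le y_k\le1$, so $x_k-\lambda_0f'(x_k)=1-cq_{k+1}\ge0$, and $\prox_{\lambda_0h}$ fixes
this point. The trial displacement $s=-\lambda_0c$ is negative and $f$ is affine on
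$(-\infty,1]$, so $\lambda_0$ is accepted. This proves the claim.

In particular, $y_K=0$ and $x_K=-\theta_Ky_{K-1}$. The latter is negative because $K\ge3$,
and it does not depend on $M$. Therefore
\[
  F(x_K)-F(x^*)=(M-c)\,|x_K|\longrightarrow\infty\qquad\text{as } M\to\infty .
\]
If $h$ is instead the indicator function of $[0,\infty)$, the same computation gives
$F(x_K)=+\infty$. For composite problems, \cite[Theorem~3.1]{RGM} must therefore be read
at the proximal iterates, as in its original proof and in Theorem~\ref{thm:main}.

\section{Conclusion and Future Directions}\label{sec:conclusion}

The main theorem of \cite{RGM} follows from the chord inequality \eqref{chord}, the
three-point inequality that it yields, and the contraction \eqref{contraction}. The proof
also shows that every stepsize accepted by the look-ahead test passes the classical test.
The numerical advantage reported in \cite{RGM} is thus not due to accepting stepsizes that
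\eqref{classical} would reject. It would be useful to know on which problems the stricter
test helps, and how the factor $\alpha$ of Remark~\ref{rem:alpha} affects this.

\end{document}
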